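\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sign}{\operatorname{sign}}

\title{Which Piecewise Analytic Latent Variable Models\\ Are Approximately Low Rank?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Udell and Townsend showed that an $n\times n$ matrix with entries
$f(\alpha_i,\beta_j)$ is entrywise close to a matrix of rank $\mathcal O(\log n)$
when $f$ is analytic on each of finitely many product sets. Data produced by
thresholds, rankings, or proximity rules jump across surfaces that are not of this
kind. We determine the growth exponent of the entrywise rank for every piecewise
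continuous $f$ whose pieces are separated by an analytic hypersurface, with
arbitrary singularities, when the latent variables are drawn from densities in a
fixed dimension. The answer depends on one integer $\rho$, computed from the
curvature of the set where $f$ jumps. The rank is bounded if $\rho=0$, unbounded but
polylogarithmic if $\rho=1$, and $n^{1-1/\rho+o(1)}$ if $\rho\ge2$. In particular,
no such model has rank growing strictly between a polylogarithm and
$n^{1/2-o(1)}$.
\end{abstract}

\section{Introduction}

A popular explanation for the success of low rank methods, due to Udell and
Townsend~\cite{UT}, is that data are generated by a regular function of latent
variables. If $X_{ij}=f(\alpha_i,\beta_j)$ and $f$ is piecewise analytic, then the
Johnson--Lindenstrauss Lemma should compress $X$ to logarithmic rank with a small
error in every entry. Their theorem establishes this when each piece is the product
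of a set of $\alpha$'s and a set of $\beta$'s.

Many natural pieces are not products. One player beats another when her skill is
greater, a customer buys when a utility passes a threshold, and two sensors
communicate when they are close. For such data the explanation sometimes holds and
sometimes fails, as the following special case of our results shows.

\addtocounter{theorem}{-1}
\begin{theorem}\label{thm:simple}
Let $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n$ be independent and uniform in
$(-1,1)^2$, and fix $0<\epsilon<1/2$. Set $X_{ij}=1$ if $\alpha_i$ and $\beta_j$
are within distance $1$, and $X_{ij}=0$ otherwise. With probability tending to one,
the least rank of a matrix within $\epsilon$ of $X$ in every entry is
$(\log n)^{\mathcal O(1)}$ for the $\ell_1$ distance and $n^{1/2+o(1)}$ for the
Euclidean distance.
\end{theorem}

We would like to know which piecewise analytic models are compressible, and how
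large the rank is for the others. Theorem~\ref{thm:main} answers both questions.
Informally:
\begin{center}
\emph{``A model is of log-rank exactly when each of its jumps compares\\
a score of the row with a score of the column.''}
\end{center}
Every other jump is curved in some number $\rho-1\ge1$ of directions, and the largest
such number gives the rank $n^{1-1/\rho+o(1)}$. The possible exponents are therefore
$0,\frac12,\frac23,\frac34,\dots$. Given $\rho$, the exponent depends neither on the
latent dimension nor on how the pieces meet.

The main difficulty is the upper bound. The jump set may have corners, cusps, and
tangencies, and its curvature may degenerate. We express the bound on the curvature
as the vanishing of two differential forms. This condition survives restriction to
submanifolds and separate changes of the row and column variables. It lets us cover
the jump set by thin product sets, rescale each of them, and repeat.

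Section~\ref{sec:background} defines the models and the integer $\rho$,
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:main} states
and proves the theorem. Throughout, $Q=(-1,1)^N$. Distances between points are
measured in the maximum norm $|\cdot|$, and balls are open. We write $\|\cdot\|_2$
for the spectral norm and $\|\cdot\|_{\max}$ for the largest absolute entry.
Constants may depend on the model and on $\epsilon$, but never on $n$.

\section{Background material}\label{sec:background}

\subsection{The $\epsilon$-rank and the factorization norm}
For $X\in\R^{n\times n}$, let
\[
\rank_\epsilon(X)=\min\{\rank(Y):\|X-Y\|_{\max}\le\epsilon\}.
\]
Following~\cite{UT}, a family of matrices is of \emph{log-rank} if its
$\epsilon$-rank is at most polylogarithmic in $n$ for each fixed $\epsilon>0$.

The norm $\gamma_2(Y)$ is the least $t$ for which $Y_{ij}=u_i^Tv_j$ with vectors of
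Euclidean length at most $\sqrt t$. The Johnson--Lindenstrauss Lemma
gives~\cite{LS,UT}
\begin{equation}\label{eq:JL}
\rank_\epsilon(Y)\le C\gamma_2(Y)^2\epsilon^{-2}\log n .
\end{equation}
A matrix with at most $k$ distinct rows, or with at most $k$ nonzero entries in each
row, has $\gamma_2(Y)\le\sqrt k\,\|Y\|_{\max}$. The same holds for columns. We need
two more elementary facts.

\begin{lemma}\label{lem:sum}
\textup{(a)} Suppose that $Y_l$ is supported on $I_l\times J_l$, and that each index
belongs to at most $m$ of the sets $I_l$ and at most $m$ of the sets $J_l$. Then
$\gamma_2(\sum_lY_l)\le m\max_l\gamma_2(Y_l)$ and
$\|\sum_lY_l\|_2\le m\max_l\|Y_l\|_2$.

\textup{(b)} If $Y$ vanishes wherever the $0/1$ matrix $S$ does, then
$\gamma_2(Y)\le2\|Y\|_{\max}\|S\|_2^{1/2}$.
\end{lemma}
\begin{proof}
For (a), concatenate the factorizations, and apply Cauchy--Schwarz to
$\sum_lx_{I_l}^TY_l\,y_{J_l}$. For (b), an $a\times b$ submatrix of $S$ has at most
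$\|S\|_2\sqrt{ab}$ ones, so it has a row or column with at most $\|S\|_2$ ones.
Removing such lines one at a time splits $Y$ into a matrix with at most $\|S\|_2$
nonzero entries per row and a matrix with at most $\|S\|_2$ per column.
\end{proof}

\subsection{Definable sets}
We call a set or map \emph{definable} if it is globally subanalytic, that is,
definable in the o-minimal structure $\R_{\rm an}$. This class contains the
semialgebraic sets and the restrictions of analytic functions to compact boxes. It
is closed under Boolean operations, projections, and differentiation. A
\emph{definable family} consists of the fibers of one definable set.

We use the following standard facts~\cite{vdD,DM}. Definable sets have finite
stratifications into connected definable analytic manifolds, and definable maps are
piecewise analytic. The members of a definable family have boundedly many connected
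components, and these components again form a definable family. Every definable
equivalence relation is of the form $c(x)=c(x')$ for a definable map $c$. Removing
a definable set of codimension at least two does not disconnect a connected open
set.

We also use the Yomdin--Gromov parametrization theorem, in the form proved by Pila
and Wilkie~\cite{PW}.

\begin{lemma}\label{lem:PW}
Fix $r$ and a definable family of sets of dimension at most $d$ in a bounded box.
Every member is the union of the images of a bounded number of $C^r$ maps defined
on cubes $(0,1)^k$, $k\le d$, whose partial derivatives of orders $1,\dots,r$ are at
most $1$ in absolute value.
\end{lemma}

\subsection{Piecewise continuous latent variable models}

\begin{definition}\label{def:model}
Let $g\not\equiv0$ be real analytic on a neighborhood of the closure of $Q\times Q$.
The finitely many connected components of $(Q\times Q)\setminus\{g=0\}$ are called
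\emph{pieces}. A \emph{piecewise continuous latent variable model} consists of a
function $f$ that is uniformly continuous on each piece, and two probability
densities $\pi_A,\pi_B$ on $Q$ that are bounded above and away from zero. It generates
\[
X_{ij}=f(\alpha_i,\beta_j),\qquad1\le i,j\le n,
\]
where all the $\alpha_i\sim\pi_A$ and $\beta_j\sim\pi_B$ are independent.
\end{definition}

Pieces cut out by several analytic inequalities are included, by taking $g$ to be a
product. The values of $f$ on the null set $\{g=0\}$ play no role.

\begin{definition}\label{def:order}
The \emph{order} of a smooth hypersurface $\{h=0\}$ in $\R^N\times\R^N$, at a point
where $\nabla h\ne0$, is
\[
\rank\begin{bmatrix}0&\nabla_\beta h^T\\
\nabla_\alpha h&\nabla_\alpha\nabla_\beta^Th\end{bmatrix}-1\in\{0,\dots,N\}.
\]
A \emph{jump point} of $f$ is a point near which $\{g=0\}$ is an analytic
hypersurface and at which the limits of $f$ from the two sides differ. The
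\emph{order $\rho$ of the model} is the largest order at a jump point, or $0$ if
there is no jump point.
\end{definition}

Row and column operations show that the order is independent of the choice of $h$.
It is also unchanged by separate changes of the variables $\alpha$ and $\beta$.

Fix a stratification of $\{g=0\}\cap(Q\times Q)$, and call its strata of dimension
$2N-1$ \emph{walls}. A wall is \emph{active} if it contains a jump point. By
analyticity, the largest order on a wall is attained on a dense open subset. Since
the jump points form an open subset of the wall, the order is at most $\rho$ at every
point of an active wall.

\begin{lemma}\label{lem:osc}
For each $\epsilon>0$ there is $d_\epsilon>0$ with the following property. If
$S\subset Q\times Q$ is connected, has diameter at most $d_\epsilon$, and meets
$\{g=0\}$ only in inactive walls, then $f$ varies by at most $\epsilon$ on
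$S\setminus\{g=0\}$.
\end{lemma}
\begin{proof}
Let $P$ be the number of pieces. Choose $d_\epsilon$ so that the continuous
extension of $f$ to the closure of each piece varies by at most $\epsilon/P$ on sets
of diameter $d_\epsilon$. The function $f$ extends continuously across the inactive
walls. Hence $f(S)$ is an interval, and it is covered by $P$ intervals of length
$\epsilon/P$.
\end{proof}

\subsection{The geometry of a wall}\label{sec:geometry}
If the order is $0$ throughout a wall, then $\nabla_\alpha h$ or $\nabla_\beta h$
vanishes at each point, so by analyticity one of them vanishes identically. The wall
then projects to a null set in one factor. Conversely, if one gradient vanishes
identically, then the wall is locally $\{a(\alpha)=0\}$ or $\{b(\beta)=0\}$, and has
order $0$.

On any other wall, both gradients are nonzero on a dense open set. There, after
permuting coordinates, we may write $\alpha=(\alpha^{(1)},\alpha')$ and take
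$h=\alpha^{(1)}-H(\alpha',\beta)$. The order becomes
\begin{equation}\label{eq:graph}
\rank\begin{bmatrix}\nabla_\beta H^T\\
\nabla_{\alpha'}\nabla_\beta^TH\end{bmatrix}.
\end{equation}
If this rank is identically $1$, then the direction of $\nabla_\beta H$ does not
depend on $\alpha'$. Thus $H$ is a function of $\alpha'$ and
$b(\beta)=H(\alpha_0',\beta)$. Solving for $b$, we find that the wall is locally a
comparison of scores:
\begin{equation}\label{eq:score}
\{a(\alpha)=b(\beta)\},\qquad\nabla a\ne0,\quad\nabla b\ne0.
\end{equation}

For general $\rho\ge1$ we use differential forms. The \emph{conormal set} of a
hypersurface consists of the points $(\alpha,\beta,\xi,\eta)\in\R^{4N}$ such that
$(\xi,\eta)$ is normal to the hypersurface at $(\alpha,\beta)$ and $|(\xi,\eta)|=1$.
Put $\theta=\xi\cdot d\alpha$. If the order is everywhere at most $\rho$, then the
two forms
\begin{equation}\label{eq:forms}
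\xi\cdot d\alpha+\eta\cdot d\beta\qquad\text{and}\qquad
\theta\wedge(d\theta)^{\rho}
\end{equation}
pull back to zero under every $C^2$ map into the conormal set. This is clear for the
first form. The vanishing of the second is unaffected when $\theta$ is multiplied by
a nonzero function, so we may take $(\xi,\eta)=\nabla h$. Where $\xi=0$ or $\eta=0$,
we have $\theta=0$. Elsewhere $\ker\theta=\xi^\perp\times\eta^\perp$. On this space
$d\theta$ is the pairing of $\xi^\perp$ with $\eta^\perp$ by the mixed Hessian of
$h$, a pairing of rank at most $\rho-1$. Hence $(d\theta)^\rho$ vanishes on
$\ker\theta$.

\section{Related work}\label{sec:related}

\subsection{Bounds on $\epsilon$-rank}
The product pieces of~\cite{UT} correspond to order $0$. Budzinskiy~\cite{Bud}
observed that an analytic model of fixed latent dimension has bounded
$\epsilon$-rank, and found classes of smooth kernels with logarithmic bounds that do
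not depend on the dimension. Webb~\cite{Webb} treats analytic kernels by rational
approximation. These works do not address jumps across general surfaces.

The basic example of order $1$ is the triangular matrix of ones, whose
$\epsilon$-rank lies between $c\log^2n$ and $C\log^3n$; see Alon, Lee, Shraibman, and
Vempala~\cite{ALSV} and Kashin, Malykhin, and Ryutin~\cite{KMR}. Our lower bound for
order $1$ reduces to this known one. Polynomial lower bounds for particular
configurations of points and half-planes follow from the communication complexity
results of Hatami, Hosseini, and Lovett~\cite{HHL} and of Ahmed, Cheung, Hatami, and
Sareen~\cite{ACHS}.

\subsection{Geometric discrepancy}
Matou\v{s}ek, Nikolov, and Talwar~\cite{MNT} showed that $\gamma_2$ equals hereditary
discrepancy up to logarithmic factors. For $0/1$ models, the discrepancy bound of
Matou\v{s}ek, Welzl, and Wernisch~\cite{MWW} therefore gives
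$\rank_\epsilon(X)\le n^{1-1/N+o(1)}$. The corresponding discrepancy exponent is
sharp for half-spaces by Alexander's theorem~\cite{Ale}, whereas boxes have
polylogarithmic discrepancy~\cite{Mat}. These are the classical instances of
$\rho=N$ and $\rho=1$. Our upper bound replaces the dimension $N$ by the order
$\rho$. Our lower bound holds for every curved jump and tolerates an error in each
entry. Its use of Fourier analysis is in the tradition of Beck's method, and our
argument for order $1$ uses the canonical intervals of range searching;
see~\cite{Mat} for both.

\subsection{Curvature in harmonic analysis}
The determinant of the matrix in Definition~\ref{def:order} is the rotational
curvature of Phong and Stein~\cite{PS}. Parcet, de la Salle, and
Tablate~\cite{PST} proved that, near a smooth boundary point where both gradients are
nonzero, the indicator of a domain is a bounded Schur multiplier on the Schatten
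class $S_p$, $1<p<\infty$, $p\ne2$, exactly when the boundary has the
form~\eqref{eq:score}. This is the closest earlier result to our criterion for
log-rank. It concerns a different quantity and does not give rank exponents.

The product sets of widths $\sigma$ and $\sigma^2$ used below are modeled on the
decomposition of Seeger, Sogge, and Stein~\cite{SSS}. Reparametrizing after each
rescaling is an idea of Yomdin~\cite{Yom}.

\section{The order of a model determines its rank}\label{sec:main}

For a model of order $\rho\ge1$, let $\epsilon_0>0$ be half the supremum of the sizes
of the jumps of $f$ at points of order $\rho$.

\begin{theorem}\label{thm:main}
Let $X\in\R^{n\times n}$ be generated by a piecewise continuous latent variable
model of order $\rho$, and fix $\epsilon>0$ and $\zeta>0$. With probability tending
to one as $n\to\infty$:
\begin{enumerate}
\item[\textup{(a)}] if $\rho=0$, then $\rank_\epsilon(X)\le C$;
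\item[\textup{(b)}] if $\rho=1$, then $c\log^2n\le\rank_\epsilon(X)\le\log^Cn$;
\item[\textup{(c)}] if $\rho\ge2$, then
$n^{1-1/\rho}/\log^2n\le\rank_\epsilon(X)\le n^{1-1/\rho+\zeta}$.
\end{enumerate}
The upper bounds hold for all $\epsilon>0$, and the lower bounds for all
$\epsilon<\epsilon_0$. In particular, the model is of log-rank if and only if
$\rho\le1$.
\end{theorem}

The order is easy to compute.
\begin{itemize}
\item \emph{Comparisons.} Any Boolean combination of tests $a(\alpha)>b(\beta)$ with
analytic scores has order at most $1$. This includes rankings, dominance orders, and
proximity in a polyhedral norm.
\item \emph{Euclidean proximity.} The indicator that $\alpha$ and $\beta$ are within
Euclidean distance $1$ has order $N$. Together with the previous example, this gives
Theorem~\ref{thm:simple}.
\item \emph{Thresholded inner products.} The function $\sign(\alpha^T\beta-t)$ has
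order $N$ for $0<|t|<N$, and order $N-1$ for $t=0$. Thus keeping only the signs of a
random matrix of rank $3$ raises its $\epsilon$-rank to $n^{1/2+o(1)}$.
\item \emph{Causal orders.} For $N\ge2$, the indicator that $\alpha-\beta$ lies in a
circular cone has order $N-1$.
\end{itemize}

We prove the lower bounds first, then the upper bounds for $\rho\le1$, and finally the
upper bound in (c).

\subsection{Jumps force the rank to grow}

We use two known estimates. The first is H\"ormander's~\cite{Hor}: if $A$ is smooth
and compactly supported, and the mixed Hessian of a smooth real phase $\phi$ has
rank at least $\rho$ on the support of $A$, then the operator with kernel
$A(x,y)e^{i\phi(x,y)/\delta}$ has $L^2$ norm $\mathcal O(\delta^{\rho/2})$. (One
reduces to the full rank case by localizing and freezing the other variables.) The
second is Rudelson's~\cite{Rud}, in the form obtained by symmetrization: for
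independent copies $x_1,\dots,x_n$ of a random vector in a Hilbert space,
\begin{equation}\label{eq:rud}
\E\Big\|\sum_ix_i\otimes x_i\Big\|_2
\le2n\|\E\,x_1\otimes x_1\|_2+C\log n\;\E\max_i\|x_i\|^2.
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Choose a jump point of order $\rho$, with a jump of size $2\Delta>2\epsilon$, near
which the wall has the form $h=\alpha^{(1)}-H(\alpha',\beta)=0$ with
$\nabla_\beta H\neq0$. Let $Y$ have rank $r$ and $\|X-Y\|_{\max}\le\epsilon$. Subtract
the mean of the two limits from all entries of $Y$, and change the sign if necessary.
We get a matrix $Y'$ with bounded entries and rank at most $r+1$ such that
\begin{equation}\label{eq:local}
|Y'_{ij}-\Delta\sign h(\alpha_i,\beta_j)|\le\epsilon'<\Delta
\end{equation}
whenever $(\alpha_i,\beta_j)$ lies in a small fixed box around the jump point. The
nuclear norm of a $k\times k$ submatrix of $Y'$ is at most $Ck\sqrt{r+1}$. Therefore,
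for every $W$ supported on such a submatrix,
\begin{equation}\label{eq:dual}
\sum_{i,j}W_{ij}Y'_{ij}\le Ck\sqrt{r+1}\,\|W\|_2.
\end{equation}

\emph{Order $1$.} By~\eqref{eq:score} we may assume that
$\sign h=\sign(a(\alpha)-b(\beta))$ in the box. Divide a short interval of scores
into $2k$ equal parts, with $k=\lfloor\sqrt n\rfloor$. With probability tending to
one, each part contains the scores of a row and of a column from the box. Take one
row from each odd part and one column from each even part, in increasing order. The
Hilbert matrix $W_{ij}=1/(i-j-\frac12)$ has norm at most $\pi$ and the same signs as
this submatrix of $Y'$. Since $\sum|W_{ij}|\ge ck\log k$,
\eqref{eq:local} and~\eqref{eq:dual} give $r\ge c\log^2n$.

\emph{Order $\rho\ge2$.} Odd real Schwartz functions $K$ whose Fourier transforms have
compact support away from $0$ are dense among the odd real functions in $L^1(\R)$.
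We can therefore choose one for which
\[
K_0(t)=\Delta K(t)\sign t-\epsilon'|K(t)|
\]
has positive integral. Let $\chi=\chi_1(\alpha^{(1)})\chi_2(\alpha')\chi_3(\beta)\ge0$
be a smooth cutoff, supported in the box and positive at the jump point. Set
\[
\delta=n^{-1/\rho},\qquad
w(\alpha,\beta)=\frac{\chi(\alpha,\beta)K(h(\alpha,\beta)/\delta)}
{\pi_A(\alpha)\pi_B(\beta)},\qquad W_{ij}=w(\alpha_i,\beta_j).
\]
By~\eqref{eq:local}, the left side of~\eqref{eq:dual} is at least the sum of
$\chi K_0(h/\delta)/(\pi_A\pi_B)$ over all pairs $(\alpha_i,\beta_j)$. This sum does
not depend on $Y$, and its mean is at least $cn^2\delta$. Both partial gradients of
$h$ are nonzero, so the absolute value and the square of the summand have integral
$\mathcal O(\delta)$ in either variable alone. The variance is thus
$\mathcal O(n^2\delta+n^3\delta^2)=o(n^4\delta^2)$. With probability tending to one,
the left side of~\eqref{eq:dual} is at least $cn^2\delta$.

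It remains to bound $\|W\|_2$. Let $T$ be the operator on $L^2(\R^N)$ with kernel
$\chi_2\chi_3K(h/\delta)$. The Fourier transform of $T\varphi$ in $\alpha^{(1)}$, at
frequency $t/\delta$, is
\[
\delta\,\widehat K(t)\chi_2(\alpha')\int
e^{-itH(\alpha',\beta)/\delta}\chi_3(\beta)\varphi(\beta)\,d\beta .
\]
By~\eqref{eq:graph}, the mixed Hessian of $tH$ between $(t,\alpha')$ and $\beta$ has
rank $\rho$ for $t\ne0$. Plancherel's theorem and H\"ormander's estimate give
$\|T\|_2^2=\mathcal O(\delta^{1+\rho})=\mathcal O(\delta/n)$.

Apply~\eqref{eq:rud} to the vectors $w(\alpha_i,\cdot)\in L^2(\pi_B)$, whose squared
lengths are $\mathcal O(\delta)$. Their Gram matrix has expected norm
$\mathcal O(\delta\log n)$. Given the $\alpha_i$, the columns of $W$ are independent,
and this Gram matrix is their second moment. By Bernstein's inequality, the largest
squared length of a column has expectation
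$\mathcal O(n\delta+\log n)=\mathcal O(n\delta)$. A second application
of~\eqref{eq:rud} gives $\E\|W\|_2^2=\mathcal O(n\delta\log n)$. Hence
$\|W\|_2^2\le n\delta\log^{3/2}n$ with probability tending to one,
and~\eqref{eq:dual} yields $r+1\ge cn\delta/\log^{3/2}n$.
\end{proof}

\subsection{Models of order at most one are of log-rank}

The scores in~\eqref{eq:score} exist only near generic points. We first show that
finitely many global scores suffice.

\begin{lemma}\label{lem:scores}
Suppose that $\rho\le1$. There are an integer $S$ and finitely many disjoint open
definable sets $O$ covering $Q$ up to a null set, each carrying at most $S$
continuous definable functions $a_l:O\to\R$ with null level sets, with the following
property. For almost every $\beta$, the set of $\alpha\in O$ for which
$(\alpha,\beta)$ lies on an active wall is contained in the union of at most $S$
level sets of the $a_l$ and a definable set of codimension at least two. If $\rho=0$,
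then we may take $S=0$.
\end{lemma}
\begin{proof}
A definable set of dimension at most $2N-2$ has slices of dimension at most $N-2$
for almost every $\beta$, so we may discard such sets. A wall of order $0$ projects
either to a null set of $\beta$'s or to a null set of $\alpha$'s, and in the second
case we omit its closure from the sets $O$. By taking common refinements, it is
enough to treat one wall of order $1$.

Discard the points where a partial gradient of $h$ vanishes, and those where $g$
vanishes to higher order than it does generically on the wall. Near each remaining
point, \eqref{eq:score} holds and $g$ is a nonvanishing function times a power of
$a(\alpha)-b(\beta)$. Let $\mathcal D\subset\mathbb C^N$ be an open box containing
$\overline Q$ such that $g$ is holomorphic near
$\overline{\mathcal D}\times\overline Q$. For $x=(\alpha,\beta)$ on the wall, let
$V(x)$ be the irreducible component through $\alpha$ of the complex hypersurface
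$\{g(\cdot,\beta)=0\}\cap\mathcal D$. It is the closure of a connected component of
the smooth locus, so the sets $V(x)$ form a definable family. Choose a definable map
$c$ such that $c(x)=c(x')$ exactly when $V(x)=V(x')$.

Near $\alpha$, the set $V(x)$ coincides with a complex level set of $a$. Two
irreducible hypersurfaces that share a nonempty open subset are equal. Therefore $c$
is locally an injective function of the common value $a(\alpha)=b(\beta)$. After
subdividing the wall and discarding a set of smaller dimension, we may assume that
one coordinate $c_0$ of $c$ is analytic with nonzero differential.

For fixed $\alpha$, or for fixed $\beta$, the function $c_0$ is locally constant on
the slice of the wall, so it takes boundedly many values there. Its values over
$\alpha$ are thus given by finitely many definable functions $a_l(\alpha)$. Choose
the sets $O$ so that each $a_l$ is constant or has nonzero gradient on each of them.
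The constant ones account only for finitely many level sets of $c_0$, which we
discard. For fixed $\beta$, every remaining point of the slice satisfies
$a_l(\alpha)=t$ for some $l$, where $t$ is one of the boundedly many values of $c_0$
over $\beta$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}(a) and (b)]
Subdivide so that the sets $O$ are connected and have diameter at most
$d_{\epsilon/2}$. It suffices to treat the rows with $\alpha_i$ in one set $O$.
Consider a column $j$, and let $O'\subset O$ be a connected open set that misses its
at most $S$ level sets. Almost surely, Lemma~\ref{lem:osc} applies to
$O'\times\{\beta_j\}$ after a set of codimension at least two is removed. So the
column varies by at most $\epsilon/2$ on the rows in $O'$. When $S=0$ we may take
$O'=O$, which proves (a).

For (b), arrange the values $a_l(\alpha_i)$ in a balanced binary search tree, one tree
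for each $l$. Almost surely these values are distinct and differ from the levels of
all columns. Associate with each node an open interval slightly larger than the span
of the values in its leaves. Call a set \emph{canonical} if it is a connected
component of $\{\alpha\in O:a_l(\alpha)\in I_l\text{ for all }l\}$, where $I_l$ is
the interval of a node of tree $l$. Each choice of intervals gives boundedly many
components.

Every row lies in $\mathcal O(\log^Sn)$ canonical sets. For a fixed column, the
values in each tree are partitioned by $\mathcal O(\log n)$ node intervals that
contain none of its levels. Hence the rows are partitioned by $\mathcal O(\log^Sn)$
canonical sets, on each of which the column varies by at most $\epsilon/2$. Using one
coordinate for each canonical set, we obtain $Y$ with $\|X-Y\|_{\max}\le\epsilon/2$
and $\gamma_2(Y)=\mathcal O(\log^Sn)$. Now apply~\eqref{eq:JL}.
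\end{proof}

\subsection{Covering a wall by product sets}

For the rest of the proof, fix $\rho\ge2$ and a number $\mu$ with
\[
\frac{\rho-1}{2\rho}<\mu<\frac12 .
\]

\begin{definition}
A \emph{chart} is a product $\psi=\psi_A\times\psi_B$ of two $1$-Lipschitz,
semialgebraic, analytic diffeomorphisms from $Q$ onto open subsets of $\R^N$. A
\emph{packet} with parameters $m\ge1$ and $u,v\le1$ is a finite set of charts such
that $|\det D\psi_A|\le u$ and $|\det D\psi_B|\le v$, and such that each point of
$\R^N$ lies in $\psi_A(Q)$ for at most $m$ charts and in $\psi_B(Q)$ for at most $m$
charts. Its \emph{ratio} is $s=\sqrt{uv}/m$, and its \emph{cost} is $ms^\mu$.

A \emph{$\delta$-cover} of a set $\Sigma\subset\R^{2N}$ is a finite collection of
packets, each of ratio at least $\delta$, such that the ball of radius $\delta$ about
each point of $\Sigma$ lies in the image of one chart. Its cost is the sum of the
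costs of its packets.
\end{definition}

The next lemma is the heart of the proof. It makes no assumption that any rank is
constant, and its exponent $c$ does not depend on the complexity of the set being
covered. The second feature is what allows us to iterate it.

\begin{lemma}[Covering lemma]\label{lem:cover}
For each $0\le k\le2N$ there are $r\in\mathbb N$ and $c,\delta_0>0$ such that the
following holds for $\delta<\delta_0$. Let $\varphi=(\alpha,\beta,\xi,\eta)$ be a
$C^r$ map from $\{w\in\R^k:|w|<2\}$ to $\R^{4N}$ whose partial derivatives of orders
$1,\dots,r$ are at most $1$ in absolute value. Let $Z$ be the set of $|w|\le1$ at
which $|(\xi,\eta)|-1$ and all coefficients of the pullbacks of the
forms~\eqref{eq:forms} are at most $\delta$ in absolute value. Then
$(\alpha,\beta)(Z)$ has a $\delta$-cover of cost at most $\delta^c$. The charts belong
to one semialgebraic family, which depends only on $N$, $\rho$, and $\mu$.
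\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$, take a single affine chart onto the ball of radius
$\delta^{1/N}$ about the point. It has $m=1$, $u=v=\delta$, and cost $\delta^\mu$.

Let $k\ge1$, and assume that $Z$ is nonempty, so that $\xi$ and $\eta$ are bounded.
All forms are now pulled back by $\varphi$. Choose an integer $L$ with
\begin{equation}\label{eq:L}
L\min\{\mu/2,\;2\mu\rho-\rho+1\}\ge2N+2,
\end{equation}
and put $\ell=2L$. The integer $r$ is chosen large enough for the bounded number of
differentiations below. Constants $C$ may depend on $N$, $\ell$, and $r$. We then
choose $M_1$ large compared with all of them, and $M$ large compared with $M_1$ and
with the reciprocal of the exponent for dimension $k-1$. Finally we choose
$\delta_0$ small.

\medskip\noindent\emph{Step 1: a gap in scales.}
The \emph{basic functions} are the coefficients of the forms
\[
\xi\cdot d\alpha+\eta\cdot d\beta,\quad d\alpha_I,\quad d\beta_I,\quad
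\theta\wedge(d\theta)^j\wedge d\alpha_I,\quad
\theta\wedge(d\theta)^j\wedge d\beta_I,
\]
where $0\le j\le\rho$, $I\subset\{1,\dots,N\}$, and $d\alpha_I$ is the wedge product
of the differentials of the coordinates in $I$. List these functions and their
derivatives up to order $\ell+1$, and let $S$ be the length of the list. Define
$\Lambda_1,\dots,\Lambda_{S+2}$ by $\Lambda_{i+1}=\Lambda_i^M$ and
$\Lambda_{S+2}=1/\delta$.

For each $w\in Z$, the pigeonhole principle gives a scale $\Lambda=\Lambda_i$,
$i\le S+1$, at which every listed function is either \emph{large} at $w$ (at least
$1/\Lambda$ in absolute value) or \emph{tiny} (at most $\Lambda^{-M}$). The
coefficients of~\eqref{eq:forms} are tiny. Call $w$ \emph{regular} if all listed
derivatives of every tiny basic function are tiny, and \emph{singular} otherwise. We
will cover the points of scale $\Lambda$ at cost $\mathcal O(1/\Lambda)$. This
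suffices, since $1/\Lambda_1$ is a fixed positive power of $\delta$.

\medskip\noindent\emph{Step 2: singular points.}
At a singular point, some listed function $G$ is tiny and has a large first
derivative. Apply the implicit function theorem to $G$ on a grid of balls of radius
$\Lambda^{-C}$. We obtain at most $\Lambda^C$ maps $\iota$ from
$\{w'\in\R^{k-1}:|w'|<2\}$ into the sets $\{G=0\}$, such that every singular point is
within $\Lambda^{C-M}$ of some $\iota(w')$ with $|w'|\le1$. Taking the balls small
enough, we may assume that $\varphi\circ\iota$ satisfies the derivative bounds for
dimension $k-1$.

At these points $w'$, the conditions defining $Z$ hold for $\varphi\circ\iota$ with
$\delta'=\Lambda^{-M/2}$ in place of $\delta$. The $\delta'$-covers given by the
induction hypothesis together form a $\delta$-cover of the image of the singular
points. Their total cost is at most $1/\Lambda$, by the choice of $M$.

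\medskip\noindent\emph{Step 3: conventions at a regular point.}
Put $\tau=\Lambda^{-M_1}$ and $\sigma=\tau^L$. The regular points are covered by
$\mathcal O(\tau^{-k})$ balls of radius $\tau$ centered at regular points. It
therefore suffices to cover the image of one such ball by a packet of cost at most
$\tau^{k+1}$. Translate so that its center is $w=0$ and $\alpha(0)=\beta(0)=0$.

Call a function \emph{tame} if it is defined on a ball of radius $\Lambda^{-C}$ about
the origin, and it and all the derivatives we use are at most $\Lambda^C$ there.
Tameness is preserved by sums, products, and compositions of maps fixing the origin.
It is also preserved by inverting a map whose Jacobian at the origin is at least
$\Lambda^{-C}$, and by following a vector field for time $\Lambda^{-C}$. All our
coordinate systems will be tame with tame inverse.

A tame function is \emph{negligible} if its derivatives of orders $0,\dots,\ell$ at the
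origin are at most $\Lambda^{C-M}$. This property is preserved under multiplication by
tame functions and under tame substitutions fixing the origin. The tiny basic
functions and their first derivatives are negligible. By Taylor's theorem, a negligible
function is at most $\Lambda^C\tau^{\ell+1}\le\sigma^2$ on $\{|w|\le\tau\}$.

Suppose first that no $N\times N$ minor of $D\alpha$ is large. Take a largest set $I$
for which $d\alpha_I$ has a large coefficient, and complete $\alpha_I$ to a coordinate
system. The derivatives of $\alpha$ in the other coordinates are negligible. So some
coordinate of $\alpha$ outside $I$ differs by a negligible function from a tame
polynomial in $\alpha_I$ of degree $\ell$. Let $\psi_A$ parametrize a slab of
half-width $\sigma$ about the graph of this polynomial, over a box of side $C\tau$,
and let $\psi_B$ parametrize a box of side $C\tau$. This single chart contains the
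$\sigma^2$-neighborhood of the image of our ball. It has $m=1$, $u=\sigma$, $v=1$, and
cost $\sigma^{\mu/2}\le\tau^{k+1}$. The same argument applies to $\beta$.

We may thus assume that $\alpha$ and $\beta$ can each be completed to a coordinate
system. One of $|\xi|$ and $|\eta|$ is at least $1/2$ at the origin, and
$\theta+\eta\cdot d\beta$ is negligible, so $\theta$ has a large coefficient. Let
$\kappa\ge0$ be the least integer for which all coefficients of
$\theta\wedge(d\theta)^{\kappa+1}$ are tiny. Then $\kappa\le\rho-1$, and
$\theta\wedge(d\theta)^\kappa$ has a large coefficient.

\medskip\noindent\emph{Step 4: an approximate normal form.}
We claim that there are functions $y=(z,p,q)\in\R\times\R^\kappa\times\R^\kappa$,
vanishing at the origin and forming part of a coordinate system, such that
\begin{equation}\label{eq:normal}
\theta=\omega\,(dz-p\cdot dq)+E.
\end{equation}
Here $\omega$ and $1/\omega$ are tame, and $E$ and $dE$ are negligible. We follow the
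proof of the theorems of Gray and Darboux by Moser's method~\cite{Gei}, keeping track
of the error.

Write $w=(w',w'')$, where $w'$ consists of the $2\kappa+1$ variables of a large
coefficient of $\theta\wedge(d\theta)^\kappa$. For each variable $w''_i$, there are a
unique vector field $Y_i$ tangent to the slices $\{w''=\text{const}\}$ and a unique
function $c_i$ such that $X_i=\partial/\partial w_i''+Y_i$ satisfies
\[
\theta(X_i)=0,\qquad
\gamma_i:=d\theta(X_i,\cdot)-c_i\theta\ \text{ vanishes on the slices}.
\]
Indeed, the determinant of this linear system is a nonzero constant times the square
of the large coefficient. In particular, $X_i$ and $c_i$ are tame. Contracting
$\theta\wedge(d\theta)^{\kappa+1}$ with $X_i$ gives
$-(\kappa+1)\,\theta\wedge\gamma_i\wedge(d\theta)^\kappa$. Since $\gamma_i$ involves
only $dw''$, it follows that $\gamma_i$ and its first derivatives are negligible.

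The Lie derivative of $\theta$ along $X_i$ is $c_i\theta+\gamma_i$, and
$\theta(X_i)=0$. Integrating, we see that the map $(t,w)\mapsto\exp(tX_i)(w)$ pulls
$\theta$ back to a multiple of $\theta(w)$, with tame factor and tame reciprocal, plus
an error that is negligible together with its first derivatives. Applying these flows
in succession to the slice $\{w''=0\}$ gives a coordinate system. In it, $\theta$ is
such a multiple of its restriction $\theta_0$ to that slice, up to an error of the
same kind.

The form $\theta_0$ is a contact form. A linear change of coordinates, followed by
the addition of a quadratic form to $z$, makes $\theta_0-(dz-p\cdot dq)$ vanish to
second order at the origin. Gray's vector field for the segment joining these two
forms then also vanishes to second order. Its flow for unit time is therefore tame on
a ball of radius $\Lambda^{-C}$, and it carries $\theta_0$ to a multiple of
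$dz-p\cdot dq$. This proves~\eqref{eq:normal}.

\medskip\noindent\emph{Step 5: an envelope of comparisons.}
We next find tame functions $\Phi(\alpha,q)$ and $\Psi(\beta,q)$ such that, up to
negligible functions of $w$,
\begin{equation}\label{eq:envelope}
\Phi(\alpha,q)=z=\Psi(\beta,q),\qquad
\nabla_q\Phi(\alpha,q)=p=\nabla_q\Psi(\beta,q).
\end{equation}

By~\eqref{eq:normal}, $\theta\wedge(d\theta)^\kappa$ equals
$\pm\kappa!\,\omega^{\kappa+1}$ times the wedge product of the components of $dy$, up
to a negligible error. Take a largest set $I$ for which
$\theta\wedge(d\theta)^\kappa\wedge d\alpha_I$ has a large coefficient. Then
$(y,\alpha_I)$ is part of a coordinate system, and the derivatives of $\alpha$ in the
remaining coordinates are negligible. Now pass to a coordinate system $(\alpha,t)$,
and put $e=2\kappa+1+|I|-N$. The preceding description of $D(y,\alpha)$ shows that
$e\geq0$, that all minors of $D_ty$ of size $e+1$ are negligible, and that some minor
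of size $e$ is at least $\Lambda^{-C}$ at the origin.

The form $\theta=\xi\cdot d\alpha$ vanishes on the fibers $\{\alpha=\text{const}\}$.
So the restrictions of $dz-p\cdot dq$ and of $dp\wedge dq$ to these fibers are
negligible. Since $p(0)=0$, we have $|D_tz(0)|\le\Lambda^{C-M}$. We can thus select
$e$ columns $P$ of $D_tp(0)$ and the corresponding columns $R$ of $D_tq(0)$ with
\[
P^TP+R^TR\succeq\Lambda^{-C}\,\mathrm{Id},\qquad
\|P^TR-R^TP\|_2\le\Lambda^{C-M}.
\]
It follows that $R+\sqrt{-1}\,P$ has a minor of size $e$ and modulus at least
$\Lambda^{-C}$; in particular $e\le\kappa<N$. The same minor of $R+aP$ is a polynomial
in $a$ of degree at most $e$. By Lagrange interpolation, it is at least $\Lambda^{-C}$
for all but at most $e$ of the values $a=0,\dots,2N$.

The same reasoning applies with $\beta$ in place of $\alpha$, because
$\theta+\eta\cdot d\beta$ and its first derivatives are negligible. Choose a value of
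$a$ that works for both, and replace $(z,q)$ by $(z+\frac a2p\cdot p,\;q+ap)$. This
preserves $dz-p\cdot dq$.

Now $e$ of the components of $q$, denoted $q'$, can be used among the fiber
coordinates. Write $q=(q',q'')$ and $p=(p',p'')$, and take a coordinate system
$(\alpha,q',t'')$. Since the minors of size $e+1$ are negligible, so is $D_{t''}y$.
Hence $y$ differs negligibly from its restriction $\bar y(\alpha,q')$ to $t''=0$.
Define
\[
\Phi(\alpha,q)=\bar z(\alpha,q')+\bar p''(\alpha,q')\cdot
\bigl(q''-\bar q''(\alpha,q')\bigr).
\]
Along $(\alpha(w),q(w))$, up to negligible errors, we have $\Phi=z$,
$\nabla_{q''}\Phi=p''$, and
$\nabla_{q'}\Phi=\nabla_{q'}\bar z-(D_{q'}\bar q'')^T\bar p''=p'$. The last equality
holds because $dz-p\cdot dq$ is negligible on the fibers. Constructing $\Psi$ in the
same way gives~\eqref{eq:envelope}. It remains true when we replace $\Phi$ and $\Psi$
by their Taylor polynomials of degree $\ell+1$, as we now do.

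\medskip\noindent\emph{Step 6: the packet.}
Since $y$ is part of a coordinate system, differentiating~\eqref{eq:envelope} at the
origin shows that $\alpha\mapsto(\Phi,\nabla_q\Phi)(\alpha,0)$ has a minor of size
$\kappa+1$ that is at least $\Lambda^{-C}$. Let $\alpha^\flat$ denote the
$N-\kappa-1$ coordinates not used in this minor. For $|q_0|\le\Lambda^C\tau$, the map
\[
\alpha\mapsto\bigl(\Phi(\alpha,q_0),\nabla_q\Phi(\alpha,q_0),\alpha^\flat\bigr)
\]
is a tame coordinate system. For each point
$(z_0,p_0,q_0)\in\sigma^2\mathbb Z\times\sigma\mathbb Z^\kappa\times
\sigma\mathbb Z^\kappa$ of norm at most $\Lambda^C\tau$, let $\psi_A$ be the map from
$Q$, affine in these coordinates, onto the box
\[
|\Phi(\alpha,q_0)-z_0|<\Lambda^C\sigma^2,\qquad
|\nabla_q\Phi(\alpha,q_0)-p_0|<\Lambda^C\sigma,\qquad
|\alpha^\flat|<\Lambda^C\tau .
\]
Define $\psi_B$ from $\Psi$ and the same $(z_0,p_0,q_0)$. These maps are local inverses
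of polynomial maps of bounded degree. They are $1$-Lipschitz because
$\Lambda^C\tau\le1$.

Let $|w|\le\tau$, and let $q_0$ be the grid point nearest to $q(w)$.
By~\eqref{eq:envelope}, the function $q\mapsto\Phi(\alpha(w),q)-\Psi(\beta(w),q)$ and
its gradient are at most $\sigma^2$ at $q(w)$. At $q_0$ they are therefore at most
$\Lambda^C\sigma^2$ and $\Lambda^C\sigma$, respectively. Round
$(\Phi,\nabla_q\Phi)(\alpha(w),q_0)$ to a grid point $(z_0,p_0)$. If the constant
defining the boxes is large enough, then the corresponding chart contains the ball of
radius $\sigma^2\ge\delta$ about $(\alpha(w),\beta(w))$.

For each $q_0$, a point of $\R^N$ lies in at most $\Lambda^C$ boxes. Our charts thus
form a packet with
\[
m=\Lambda^C\sigma^{-\kappa},\qquad u=v=\Lambda^C\sigma^{\kappa+2},\qquad
s=\sigma^{2\kappa+2}\ge\delta .
\]
Its cost is $\Lambda^C\sigma^{2\mu(\kappa+1)-\kappa}$. Since $\kappa\le\rho-1$ and
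$2\mu<1$, the exponent of $\sigma$ is at least $2\mu\rho-\rho+1$. By~\eqref{eq:L}, the
cost is at most $\Lambda^C\tau^{2N+2}\le\tau^{k+1}$.
\end{proof}

\subsection{From coverings to low rank}

We now apply the covering lemma repeatedly. At each stage, the entries far from the
walls are nearly constant on a few blocks, and the other entries pass to thinner
product sets. We stop when the remaining entries form a sparse matrix.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(c)]
Fix a small $a>0$ and put $\delta=n^{-a}$. Take $r$ and $c$ that work in
Lemma~\ref{lem:cover} for all $k\le2N$.

\medskip\noindent\emph{A tree of charts.}
We build a tree that does not depend on the sample. Each node carries a composition
$\Theta=\Theta_A\times\Theta_B$ of charts, defined on an open product set
$D=D_A\times D_B\subset Q\times Q$. At the root, $\Theta$ is the identity on
$Q\times Q$. Let $\bar m,\bar u,\bar v$ be the products of the packet parameters along
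the path to a node, and put
\[
\nu=n\sqrt{\bar u\bar v}/\bar m .
\]
The node is a leaf if $\nu\le1$ or $\min(\bar u,\bar v)\le1/n$.

At any other node, let $\Sigma\subset D$ be the preimage of the active walls under
$\Theta$. Because $\Theta$ is a product diffeomorphism, $\Sigma$ has order at most
$\rho$ everywhere. Parametrize its conormal set by Lemma~\ref{lem:PW}, with $r+1$
derivatives. The forms~\eqref{eq:forms} pull back to zero under these maps. Each map
extends from its cube to $\R^k$ with bounded $C^r$ norm, so Lemma~\ref{lem:cover}
applies after subdivision into boundedly many parts. The union of the resulting
covers is a $\delta$-cover of $\Sigma$.

Divide $Q\times Q$, up to a null set, into a product grid of
$\mathcal O(\delta^{-2N})$ open cells of side between $\delta/4$ and $\delta/2$. Each
cell that meets $\Sigma$ lies in the image of a chart $\psi$ of the cover, and we
assign it to one such chart. Each chart that receives a cell gives a child, with map
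$\Theta\circ\psi$ and domain $\psi^{-1}(D)$.

Every packet has cost at most $\delta^c$, so its ratio lies in $[\delta,\delta^c]$.
Passing to a child multiplies $\nu$ by this ratio. Hence $\nu\ge\delta$ at every node,
and the depth is at most $1+1/(ac)$, which does not depend on $n$. Consequently, all
the maps $\Theta$ lie in one definable family. The number of parametrizing maps at a
node is therefore bounded, and for large $n$ the packets at each node satisfy
\begin{equation}\label{eq:cost}
\sum ms^\mu=\mathcal O(\delta^c)\le\tfrac12 .
\end{equation}

\medskip\noindent\emph{Distributing the entries.}
The rows of a node are those with $\alpha_i\in\Theta_A(D_A)$, a set of volume at most
$2^N\bar u$. Its columns are defined similarly. The tree has $n^{\mathcal O(1)}$
nodes. Put $\lambda=C\log n$. By the Chernoff bound, with probability tending to one,
every node has at most $\lambda\max(1,n\bar u)$ rows and at most
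$\lambda\max(1,n\bar v)$ columns.

Start every entry $(i,j)$ at the root. At a node that is not a leaf, consider the
cell containing $\Theta^{-1}(\alpha_i,\beta_j)$, which exists almost surely. If the
cell meets $\Sigma$, pass the entry to the corresponding child. Otherwise it stops.
We define two matrices $G$ and $F$, with disjoint supports, according to where the
entries stop.

\begin{enumerate}
\item[(i)] \emph{A node that is not a leaf.} The intersection of a cell with $D$ has
boundedly many components, and each is a product. If the cell misses $\Sigma$, then
the image of a component is open, is connected, has diameter less than $\delta$, and
misses the active walls. After removing the strata of codimension at least two,
Lemma~\ref{lem:osc} shows that $f$ varies by at most $\epsilon/2$ on it. On the
entries that stop there, set $G$ equal to one of these values of $f$.

In the contribution of this node to $G$, a row is determined by its component here and
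by its grid cells at the ancestors. The charts are $1$-Lipschitz and the depth is
bounded, so there are $\mathcal O(\delta^{-N})$ possibilities in all. The
contribution therefore has $\gamma_2$ norm $\mathcal O(\delta^{-N})$.

\item[(ii)] \emph{A leaf with $\min(\bar u,\bar v)\le1/n$.} Set $G=X$ on its entries.
The leaf has at most $\lambda$ rows or at most $\lambda$ columns, so its contribution
has $\gamma_2$ norm $\mathcal O(\sqrt\lambda)=\mathcal O(\delta^{-N})$.

\item[(iii)] \emph{Any other leaf.} Set $F=X$ on its entries. Here $\nu\le1$, and the
indicator matrix of these entries has spectral norm at most
\[
\lambda n\sqrt{\bar u\bar v}=\lambda\bar m\nu\le\lambda\bar m\nu^{2\mu}.
\]
\end{enumerate}
By construction, $\|X-G-F\|_{\max}\le\epsilon/2$.

\medskip\noindent\emph{Summing over the tree.}
For a node, let $G'$ be the contribution of its subtree to $G$, and let $S'$ be the
indicator matrix of the entries of type (iii) in its subtree. We claim that, for a
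large constant $C_1$,
\begin{equation}\label{eq:induct}
\gamma_2(G')\le C_1\delta^{-N-1}\nu^\mu,\qquad
\|S'\|_2\le\lambda\bar m\nu^{2\mu}.
\end{equation}
This holds at the leaves by (ii) and (iii), since $\nu\ge\delta$. At any other node we
have $\nu>1$. Applying Lemma~\ref{lem:sum}(a) to the children in each packet gives
\begin{align*}
\gamma_2(G')&\le\mathcal O(\delta^{-N})+C_1\delta^{-N-1}\sum m\,(\nu s)^\mu,\\
\|S'\|_2&\le\sum m\cdot\lambda\,(\bar mm)(\nu s)^{2\mu}
=\lambda\bar m\nu^{2\mu}\sum(ms^\mu)^2.
\end{align*}
So~\eqref{eq:induct} follows from~\eqref{eq:cost} by induction from the leaves.

At the root, $\bar m=1$ and $\nu=n$. By~\eqref{eq:induct} and
Lemma~\ref{lem:sum}(b),
\begin{equation}\label{eq:final}
\gamma_2(G+F)=\mathcal O\bigl(n^{\mu+a(N+1)}\bigr).
\end{equation}
Now~\eqref{eq:JL} gives $\rank_\epsilon(X)=\mathcal O(n^{2\mu+2a(N+1)}\log n)$. Taking
$\mu$ close to $(\rho-1)/(2\rho)$ and $a$ small completes the proof.
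\end{proof}

\subsection{Hereditary discrepancy}
The same integer determines the discrepancy exponent. The hereditary discrepancy of
$X$ is the maximum, over sets $J$ of columns, of $\min_{x\in\{\pm1\}^J}|X_Jx|$. It lies
between $c\gamma_2(X)/\log n$ and $C\gamma_2(X)\sqrt{\log n}$~\cite{MNT}.

\begin{corollary}
If $f$ takes only the values $0$ and $1$ and the model has order $\rho\ge2$, then
with probability tending to one the hereditary discrepancy of $X$ is
$n^{1/2-1/(2\rho)+o(1)}$. If $\rho\le1$, it is at most polylogarithmic.
\end{corollary}
\begin{proof}
Take $\epsilon=1/4$. Wherever $f$ varies by at most $\epsilon/2$, it is constant. So
\eqref{eq:final} and its counterpart for $\rho\le1$ bound $\gamma_2(X)$ itself. The
lower bound follows from Theorem~\ref{thm:main}(c) and~\eqref{eq:JL}.
\end{proof}

\section*{Conclusion}
Piecewise analyticity alone does not make a matrix entrywise compressible to
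logarithmic rank. What matters is the curvature of the jumps. Models that only compare
scores are of log-rank, and every other model has rank $n^{1-1/\rho+o(1)}$ for an
explicit integer $\rho\ge2$. In all cases, a factorization followed by the
Johnson--Lindenstrauss Lemma attains the optimal exponent of $n$.

The theorem has limits. The latent dimension is fixed, and the latent variables are
drawn from densities, so we make no claim about adversarial point sets. We also do not
determine the power of $\log n$ for models of order $1$, or whether the factor
$n^{o(1)}$ can be replaced by a polylogarithm.

\end{document}
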